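\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exact Second-Order Rate of Indirect Wyner-Ziv Source Coding on General Alphabets under Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In indirect Wyner-Ziv coding, an encoder compresses a source $X$, and a decoder with side information $Y$ reproduces both $X$ and a latent source $S$. Wei, Mary and Dupraz gave a second-order achievability bound for this problem. This paper determines the optimal second-order rate, with a matching converse, for memoryless sources on standard Borel alphabets whose information density between $X$ and $Y$ is square integrable. Each distortion is either squared error with a finite fourth moment, or a continuous distortion with a compact reconstruction alphabet and a square-integrable envelope. A latent distortion of the second kind must meet a condition on ties, which classification error always does. The result holds for every excess probability in $(0,1)$ and all distortion levels above their minima. An optimal test channel need not exist or be unique, and the rate-distortion function need not be differentiable. The result covers joint reconstruction and classification of nondegenerate Gaussian mixtures.
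\end{abstract}

\section{Introduction}
We study a distributed compression problem in which a sensor encodes a source $X$ for a server that holds correlated side information $Y$. The server has two tasks. It must reproduce $X$, as in Wyner-Ziv coding~\cite{wz}, and it must estimate a latent source $S$ that neither terminal sees. Each task has its own distortion constraint, and a block is lost if either constraint fails. In goal-oriented applications, $X$ is typically a real-valued signal and $S$ is a class label.

The coding of a hidden source goes back to~\cite{dt,wits}. Without side information, the second-order rate is known on abstract alphabets for an observed source~\cite{kv12} and for a hidden one~\cite{kv16}. With side information at the decoder, achievability bounds were obtained from channel resolvability~\cite{wkt} and from the Poisson matching lemma~\cite{la}. Wei, Mary and Dupraz~\cite{wmd} extended the latter bound to the two-constraint problem above and evaluated it on a Gaussian mixture. For finite alphabets, Li and Li~\cite{lili} improved all these Wyner-Ziv bounds by letting the split between rate and distortion depend on the source type.

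Matching converses are recent. Zhou~\cite{zhou} found the second-order Wyner-Ziv rate for finite alphabets and one distortion constraint, provided that no two source letters can be distinguished without error from $Y$. Cao~\cite{cao} treated finite Heegard-Berger coding with positive channels, at smooth points with a positive multiplier. That paper also treats Gaussian models and reports Gaussian Wyner-Ziv results of Xu and Zhou. These results rely on finite alphabets or on Gaussian structure, and they do not cover the classification model of~\cite{wmd}.

Our main contribution, Theorem~\ref{thm:main}, is the exact second-order rate of the indirect problem on standard Borel alphabets, under assumptions (A1)--(A3) below. It applies at all distortion levels above their minima, including corners of the rate-distortion function and points where a multiplier vanishes. The assumptions concern only the source and the distortion measures, so they can be checked without solving the first-order problem. To our knowledge, this is the first matching converse for a general class of continuous non-Gaussian Wyner-Ziv sources, even without a latent source.

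The achievability proof adapts the source-dependent split of~\cite{lili} and the source-dependent test channel of~\cite{zhou}, with a short correction block in place of types. The converse starts from conditioning on successful decoding, as in~\cite{ge,tw}. It also uses reverse hypercontractivity~\cite{mos}, which was brought to second-order converses in~\cite{lhv}. Cao~\cite{cao} uses related inequalities to obtain thresholds that depend only on the source. The new step is to compute the effect of the conditioning with error $o(\sqrt n)$, using only uniform integrability. We apply this computation to a decoder that reads three coupled copies of the side information, one for the rate and one for each distortion.

Section~\ref{sec:problem} gives the model. Section~\ref{sec:asym} studies test channels that are nearly optimal at first order. Section~\ref{sec:second} states the second-order results, and Section~\ref{sec:example} applies them to classification. The proofs are in the appendices.

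\section{Problem statement}\label{sec:problem}

\subsection{Notation}
All alphabets are standard Borel, logarithms are natural, and bold letters denote length-$n$ sequences. We write $\KL$ for relative entropy and $\iota(X;Y)=\log\frac{dP_{XY}}{d(P_X\times P_Y)}(X,Y)$ for the information density. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. For a possibly singular covariance matrix $V$, we put $\Phi_V(b)=\PP[N\le b]$ with $N\sim\set N(0,V)$.

A family of random vectors is \emph{square-UI} if their squared norms are uniformly integrable, each under its own law. This property is preserved by sums, by conditional expectations, and by changes of measure with uniformly bounded density. It upgrades convergence to zero in probability to convergence in $L^2$.

\subsection{Source definitions}
The triples $(S_i,X_i,Y_i)$ are i.i.d.\ with law $P_{SXY}$. We write $\omega=(Y,S)$ for the part hidden from the encoder and $W=P_{\omega|X}$. The two targets are $T_1=X$ and $T_2=S$. They have reconstructions $Z=(Z_1,Z_2)=(\hat X,\hat S)$, measurable distortions $d_k(T_k,Z_k)\ge0$, and distortion levels $(D_1,D_2)=(D,D_s)$. We assume the following throughout.
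\begin{itemize}
\item[(A1)] $P_{XY}\ll P_X\times P_Y$ and $\E[\iota(X;Y)^2]<\infty$.
\item[(A2)] Each $d_k$ is of one of two kinds.
\emph{Quadratic:} $d_k(t,z)=|t-z|^2$ on a Euclidean space, and $\E|T_k|^4<\infty$.
\emph{Compact:} the reconstruction alphabet is a compact metric space, $d_k(t,\cdot)$ is continuous, and $\E[\max_z d_k(T_k,z)^2]<\infty$.
\item[(A3)] If $d_2$ is compact, then for almost every $(x,y)$ the following holds: whenever $d_2(S,z)$ and $d_2(S,z')$ have the same conditional mean given $(x,y)$, they have the same conditional law.
\end{itemize}
Assumption (A3) holds for every $\{0,1\}$-valued distortion. The choice $d_2=0$, $D_2>0$ gives the ordinary Wyner-Ziv problem.

Let $\bar d_k(x,y,z)=\E[d_k(T_k,z)|X=x,Y=y]$ and $D_k^{\min}=\E[\min_z\bar d_k(X,Y,z)]$. We fix a default reconstruction $z_\star$, equal to $0$ in quadratic coordinates.

If $d_2$ is compact, we make one change of representation. We replace $S$ by an independent uniform variable, and $d_2(S,z)$ by its conditional quantile function given $(X,Y)$, evaluated at that variable. This does not change the joint law of $\vec X$, $\vec Y$ and the distortions under any code or test channel. We write $d_k(z)$ for the distortion of $z$, viewed as a function of $(X,\omega)$. Each compact $d_k$ then has a square-integrable envelope, and for almost every $(x,y)$,
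\begin{equation}\label{eq:tie}
(z,z')\mapsto\E\big[|d_k(z)-d_k(z')|\,\big|\,x,y\big]\ \text{ is continuous and vanishes when }\bar d_k(x,y,z)=\bar d_k(x,y,z').
\end{equation}
Continuity follows from dominated convergence, since the quantile coupling minimizes the $L^1$ distance. The vanishing is (A3) for $k=2$ and is immediate for $k=1$.

\subsection{Indirect Wyner-Ziv source coding scheme}
\begin{definition}
A code of size $M_n$ maps $\vec X$ to a message $M\in\{1,\dots,M_n\}$, and maps $(M,\vec Y)$ to $(\vec Z_1,\vec Z_2)$. Its success event is
\[
\set E=\Big\{\sum_{i=1}^n d_k(T_{k,i},Z_{k,i})<nD_k\ \text{ for }k=1,2\Big\}.
\]
The rate $R_{WZ}(n,D,D_s,\varepsilon)$ is the least value of $\frac1n\log M_n$ for which some code has $\PP[\set E]\ge1-\varepsilon$.
\end{definition}
Randomized codes do no better, since their best seed can be fixed.

\section{Asymptotic rate-distortion analysis}\label{sec:asym}

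\subsection{Indirect Wyner-Ziv rate-distortion function}
A \emph{test channel} $Q$ consists of a variable $U$, with $U-X-\omega$ and $I(U;X)<\infty$, and a reconstruction $Z=g(U,Y)$. In quadratic coordinates we require $Z_k=\E[T_k|U,Y]$, which loses nothing. By (A2) and Jensen's inequality, the distortions of all test channels form a square-UI family. Put
\[
j=(j_0,j_1,j_2)=\big(\iota(U;X)-\iota(U;Y),\ d_1(Z_1),\ d_2(Z_2)\big).
\]
The rate-distortion function of~\cite[Theorem~1]{wmd} is
\[
R_{WZ}(D_1,D_2)=\inf\{\E_Q j_0:\ \E_Qj_1\le D_1,\ \E_Qj_2\le D_2\}.
\]
It is non-increasing, and it is convex by time sharing. It is finite when $D_k>D_k^{\min}$ for $k=1,2$: take for $U$ a fine finite quantization of $X$ and use martingale convergence.

We fix such a pair, and put $R=R_{WZ}(D_1,D_2)$ and $J=(R,D_1,D_2)$. Define
\[
\Lambda=\{(1,\lambda_1,\lambda_2):-(\lambda_1,\lambda_2)\in\partial R_{WZ}(D_1,D_2)\},\qquad s(b)=\max_{\lambda\in\Lambda}\lambda\cdot b,\qquad \kappa=s(1,1,1),
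\]
where $\partial$ is the subdifferential. The set $\Lambda$ is a nonempty compact subset of $[0,\infty)^3$, and every test channel has $\E_Q[\lambda\cdot j]\ge\lambda\cdot J$ for $\lambda\in\Lambda$.

The \emph{active} coordinates are $\set K=\{k:\lambda_k>0\text{ for some }\lambda\in\Lambda\}$, so that $0\in\set K$. The function $s$ depends only on these coordinates. Covariance matrices and Gaussian vectors below are indexed by $\set K$.

A sequence of test channels is \emph{optimal} if $\limsup_m\E_{Q_m}j\le J$. We define
\[
V(Q)=\E_Q[\Cov_Q(j\,|\,U,X)],\qquad \set V=\{\text{limit points of }V(Q_m)\text{ along optimal sequences}\}.
\]

\subsection{Properties of nearly optimal test channels}
The converse produces laws whose source marginal is slightly perturbed, so we need a wider class. For any law $Q$ of $(U,X,\omega,Z)$, put
\[
\iota_Q=\log\frac{dQ_{X|UY}}{dP_{X|Y}}(X),
\]
and use $\iota_Q$ as $j_0$. For a test channel this agrees with the definition above.

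We call $Q$ a \emph{Markov law} if $Q=Q_{UX}WQ_{Z|UY}$, the density $dQ_X/dP_X$ is bounded, and $\E_Qj$ is finite. A sequence of Markov laws is \emph{nearly optimal} if these densities are uniformly bounded and tend to $1$ in $L^1(P_X)$, the distortions are square-UI, and $\limsup\E_Qj\le J$. Optimal sequences are nearly optimal.

\begin{lemma}\label{lem:f}
There is $f\in L^2(P_X)$, with values in the linear span of $\Lambda$, such that the following hold for all $\lambda\in\Lambda$.
\begin{itemize}
\item[(a)] $\E[\lambda\cdot f(X)]=\lambda\cdot J$, and $\E_Q[\lambda\cdot j]\ge\E_Q[\lambda\cdot f(X)]$ for every Markov law $Q$.
\item[(b)] Along every nearly optimal sequence, $\E_Q\big|\E_Q[\lambda\cdot j|U,X]-\lambda\cdot f(X)\big|\to0$.
\end{itemize}
\end{lemma}
Part (b) determines $f$, which plays the role of the tilted information of~\cite{kv12}.

\begin{lemma}\label{lem:stab}
Let $Z$ and $Z'$ be generated jointly from $(U,Y)$, and suppose that each gives a nearly optimal sequence. Then $d_k(Z_k)-d_k(Z_k')\to0$ in $L^2$ for every active $k\ge1$. In particular, $d_k(Z_k)-\E_Q[d_k(Z_k)|U,X,\omega]\to0$ in $L^2$.
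\end{lemma}

\begin{lemma}\label{lem:V}
The set $\set V$ is nonempty and compact. It contains every limit point of $V(Q)$ along a nearly optimal sequence.
\end{lemma}
\begin{proof}
The three lemmas are proved in Appendix~\ref{apx:single}.
\end{proof}

\section{Exact second-order analysis}\label{sec:second}

\subsection{Poisson matching and reverse hypercontractivity}
We use two known results. The first follows from the Poisson matching lemma.

\begin{lemma}[{\cite[Theorem~3]{la}, \cite[Theorem~2]{wmd}}]\label{lem:pml}
Let $\vec U-\vec X-\vec\omega$ be a Markov chain with $P_{\vec U\vec X}\ll P_{\vec U}\times P_{\vec X}$, and let $g(\vec U,\vec Y)$ be a reconstruction. For every $M_n\ge1$ and every real $\gamma$, some code of size $M_n$ has
\[
\PP[\set E]\ge\PP\big[\iota(\vec U;\vec X)-\iota(\vec U;\vec Y)\le\gamma\text{ and }g(\vec U,\vec Y)\text{ meets both constraints}\big]-e^\gamma/M_n.
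\]
\end{lemma}

\begin{lemma}[Reverse hypercontractivity~\cite{mos}]\label{lem:rh}
Let $\vec\omega$ have independent coordinates. Obtain $\vec\omega'$ by redrawing each coordinate independently with probability $\rho\in(0,1)$. If $\PP[\vec\omega\in\set A]\ge\eta$ and $\PP[\vec\omega\in\set A']\ge\eta$, then
\[
\PP[\vec\omega\in\set A,\ \vec\omega'\in\set A']\ge\eta^{4/\rho}.
\]
\end{lemma}
For finite spaces, \cite{mos} gives this bound with exponent at most $2/(1-\sqrt{1-\rho})\le4/\rho$. The general case follows by approximating both sets using products of finite partitions.

\subsection{Bounds on the excess probability}
Let $A\sim\set N(0,\Cov f(X))$, and define
\begin{equation}\label{eq:Psi}
\psi(r,a)=\sup\{\Phi_V(b):\ V\in\set V,\ s(b+a)\le r\},\qquad \Psi(r)=\E[\psi(r,A)].
\end{equation}
The map $(V,b)\mapsto\Phi_V(b)$ is upper semicontinuous. Hence the sets $\{a:\psi(r,a)>t\}$ are $\sigma$-compact, and $\Psi$ is well defined.

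Let $P_n^\star(r)$ be the supremum of $\PP[\set E]$ over codes with $\log M_n\le nR+r\sqrt n$. It is zero if there is no such code.

\begin{theorem}\label{thm:excess}
Assume (A1)--(A3) and $D_k>D_k^{\min}$ for $k=1,2$. For all real $r<r'$,
\[
\liminf_{n\to\infty}P_n^\star(r')\ge\Psi(r),\qquad \limsup_{n\to\infty}P_n^\star(r)\le\Psi(r').
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:excess}.
\end{proof}
In \eqref{eq:Psi}, $A$ is the fluctuation of the source, which the encoder sees. Knowing $A$, the encoder chooses a test channel and margins $b$ for the rate and the distortions. The fluctuation that it does not see has covariance $V$ and must fit within all the margins.

\subsection{Second-order coding rate}
\begin{theorem}\label{thm:main}
Assume (A1)--(A3), $D>D_1^{\min}$ and $D_s>D_2^{\min}$. For every $0<\varepsilon<1$, the number $r^\star(\varepsilon)=\inf\{r:\Psi(r)\ge1-\varepsilon\}$ is finite, and
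\begin{equation}\label{eq:main}
R_{WZ}(n,D,D_s,\varepsilon)=R_{WZ}(D,D_s)+\frac{r^\star(\varepsilon)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\end{equation}
\end{theorem}

Suppose that $\Lambda=\{\lambda\}$ with $\lambda_1,\lambda_2>0$. Then
\begin{equation}\label{eq:smooth}
\Psi(r)=\E\Big[\sup_{V\in\set V}\ \sup_{b_1,b_2\in\mathbb R}\Phi_V\big(r-\lambda\cdot A-\lambda_1b_1-\lambda_2b_2,\ b_1,\ b_2\big)\Big].
\end{equation}
With one constraint, the corresponding expression has the form found by Zhou~\cite{zhou} for finite alphabets.

We now compare with~\cite[Theorem~3]{wmd}, in the vector form used in its proof. There, a test channel with mean $J$ achieves the rate and distortions $J+b/\sqrt n+O(\log n/n)$ whenever $\Phi_{\Cov j}(b)\ge1-\varepsilon$. At a point of differentiability, the best second-order coefficient from that bound is
\[
r_0(\varepsilon)=\inf\{\lambda\cdot b:\Phi_{\Cov j}(b)\ge1-\varepsilon\}.
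\]

\begin{corollary}\label{cor:strict}
In Theorem~\ref{thm:main}, suppose that $\Lambda=\{\lambda\}$ with $\lambda_1,\lambda_2>0$, and that a test channel $Q$ attains $R$. Then $r^\star(\varepsilon)\le r_0(\varepsilon)$. The inequality is strict for every $\varepsilon$ if $V(Q)$ is nonsingular and $\Cov(\E_Q[j|U,X])$ has rank at least two.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} and Corollary~\ref{cor:strict} are proved in Appendix~\ref{apx:main}.
\end{proof}

\section{Example: classification}\label{sec:example}

\subsection{Source model}
Let $S$ take finitely many values. Given $S$, let $(X,Y)$ be a Gaussian vector with a nonsingular covariance matrix. We use squared error for $X$ and Hamming distortion for $S$. The numerical example of~\cite{wmd} is the case of a uniform binary label and centered scalar observations, with variances $2$ and $1$ and covariance $\pm1$.

\subsection{Second-order rate}
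The joint and marginal densities lie between positive multiples of Gaussian densities. Hence $|\iota(x;y)|\le C(1+|x|^2+|y|^2)$, which gives (A1). Assumptions (A2) and (A3) are immediate. Moreover, $D_1^{\min}=0$, and $D_2^{\min}$ is the Bayes error of $S$ given $(X,Y)$. Thus \eqref{eq:main} holds for every $D>0$ and every $D_s$ above the Bayes error.

For the parameters of~\cite{wmd}, the Bayes rule is the sign of $XY$, and its error is $\frac1\pi\arccos\frac1{\sqrt2}=\frac14$. The expansion therefore holds on the whole region $D>0$, $D_s>1/4$.

At first order, the Hamming distortion can be replaced by its conditional mean $\bar d_2$. At second order, this replacement changes the covariance. For a binary label and an active classification constraint, the law of total covariance shows that it removes exactly $\E[\operatorname{Var}(S|X,Y)]$ from the last diagonal entry of $V(Q)$, for every test channel.

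\section{Conclusion}
Under (A1)--(A3), we determined the second-order rate of indirect Wyner-Ziv coding at all distortion levels above their minima. The formula is single-letter, but its evaluation requires the nearly optimal test channels of the first-order problem. Our proof gives no rate for the remainder. It also leaves out the minimal distortion levels and latent distortions that violate (A3).

\appendices
\section{Proofs of Lemmas~\ref{lem:f}, \ref{lem:stab} and~\ref{lem:V}}\label{apx:single}
For probability measures $\mu\ll\nu$, we use the standard bounds
\begin{equation}\label{eq:llr}
\mu\Big[\log\frac{d\mu}{d\nu}<-t\Big]\le e^{-t},\qquad \E_\mu\Big|\log\frac{d\mu}{d\nu}\Big|\le\KL(\mu\|\nu)+\sqrt{2\KL(\mu\|\nu)},
\end{equation}
and their conditional versions. For a Markov law, Bayes' rule gives
\[
\iota_Q=\alpha_Q-\beta_Q,\qquad \alpha_Q=\log\frac{dQ_{X|U}}{dP_X}(X),\qquad \beta_Q=\log\frac{dQ_{Y|U}}{dP_Y}(Y).
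\]
Both $e^{-\beta_Q}$ and $e^{\beta_Q-\iota(X;Y)}$ have mean at most one under $Q$. Therefore
\begin{equation}\label{eq:beta}
Q\big[|\beta_Q|>|\iota(X;Y)|+t\big]\le2e^{-t}.
\end{equation}
By (A1), $\beta_Q$ is square-UI over any family of Markov laws with uniformly bounded $dQ_X/dP_X$. Since $\alpha_Q$ depends only on $(U,X)$, it does not enter $V(Q)$.

\subsection*{Proof of Lemma~\ref{lem:f}}
Fix $\lambda\in\Lambda$. For a law $\mu$ with bounded density with respect to $P_X$, let $\Gamma(\mu)$ be the infimum of $\E_Q[\lambda\cdot j]$ over Markov laws with $Q_X=\mu$. It is finite. It is convex, because the label of a mixture can be included in $U$.

A Markov law with $Q_X=P_X$ becomes a test channel if we append the decoder's seed to $U$ and use conditional means in quadratic coordinates. This increases no coordinate of $\E j$. Hence $\Gamma(P_X)=\lambda\cdot J$.

Call $a(U,X)$ a \emph{direction} if $|a|\le1$ and $\E_Qa=0$. For any integrable $g(U,X)$, centering and halving the sign of $g-\E_Q g$ gives a direction with
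\begin{equation}\label{eq:dual}
\E_Q[ag]=\tfrac12\E_Q|g-\E_Qg|.
\end{equation}
For $0<\tau<1$, the law $Q'=(1+\tau a)Q$ is Markov, and $\E_{Q'}[\iota_{Q'}-\iota_Q]\le\KL(Q'\|Q)\le\tau^2$. Thus
\begin{equation}\label{eq:tilt}
\Gamma(Q'_X)\le\E_Q[(1+\tau a)\,\lambda\cdot j]+\tau^2.
\end{equation}

Take an optimal sequence $Q_m$. Put $f_m=\E_{Q_m}[\lambda\cdot j|X]$ and $\Delta_m=\E f_m-\lambda\cdot J$, so that $\Delta_m\to0$. Apply \eqref{eq:tilt} to $Q_m$ with a direction $a(X)$, and to $Q_l$ with $-a(X)$. Convexity gives
\[
0\le\tfrac12(\Delta_m+\Delta_l)+\tfrac\tau2\E[a(f_m-f_l)]+\tau^2.
\]
Since $a$ and $\tau$ are arbitrary, \eqref{eq:dual} shows that $(f_m)$ is Cauchy in $L^1$. This holds for every $\lambda\in\Lambda$. The orthogonal projection of $\E_{Q_m}[j|X]$ on the span of $\Lambda$ therefore converges in $L^1$, and we call its limit $f$. Write $f_\lambda=\lambda\cdot f$. Its mean is $\lambda\cdot J$.

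Passing to the limit in \eqref{eq:tilt} gives
\[
\Gamma((1-\tau a)P_X)\le\lambda\cdot J-\tau\E[af_\lambda]+\tau^2.
\]
Any $\mu$ with bounded density equals $(1+ta)P_X$ for some $t>0$ and some direction $a(X)$. We have $(\tau+t)P_X=\tau\mu+t(1-\tau a)P_X$, so convexity yields
\[
\Gamma(\mu)\ge\lambda\cdot J+t\E[af_\lambda]-t\tau=\E_\mu f_\lambda-t\tau.
\]
Letting $\tau\to0$ proves (a).

For (b), put $g=\E_Q[\lambda\cdot j|U,X]-f_\lambda(X)$. Along a nearly optimal sequence we have $\E_Qf_\lambda\to\lambda\cdot J$, so (a) gives $\E_Qg\to0$. By (a) and \eqref{eq:tilt}, every direction satisfies $0\le\E_Q[(1+\tau a)g]+\tau^2$. Now \eqref{eq:dual} gives $\limsup\E_Q|g|\le2\tau$, which proves (b).

It remains to show that $f_\lambda\in L^2$. We have $f_\lambda\ge0$, because $\E[j_0|X]=\E[\KL(P_{U|X}\|P_{U|Y})|X]\ge0$ for a test channel. Let $\ell(X)$ be the conditional mean, given $X$, of the $\lambda$-weighted distortion of $z_\star$. Then $\ell\in L^2$. Applying (a) with constant $U$ and $Z=z_\star$ gives $\E_\mu[f_\lambda-\ell]\le\KL(\mu\|P_X)$. The choice $\mu=P_X(\cdot\,|f_\lambda-\ell>t)$ yields $P_X[f_\lambda-\ell>t]\le e^{-t}$. \hfill$\square$

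\subsection*{Proof of Lemma~\ref{lem:stab}}
Choose $\lambda\in\Lambda$ with $\lambda_k>0$, and write $d=d_k(Z_k)$ and $d'=d_k(Z_k')$. By Lemma~\ref{lem:f}(a), no Markov law with the same source marginal improves $\E[\lambda\cdot j]$ by more than $o(1)$ on either sequence. Exchanging $Z_k$ and $Z_k'$ therefore shows that $\E d-\E d'\to0$. It suffices to prove that $d-d'\to0$ in probability.

In the quadratic case, the midpoint of $Z_k$ and $Z'_k$ has distortion $\frac12(d+d')-\frac14|Z_k-Z_k'|^2$. Hence $\E|Z_k-Z_k'|^2\to0$, and the claim follows.

In the compact case, take functions $a(X)\in[0,1]$ and $b(Y,Z,Z')\in\{\pm1\}$. Append to $U$ a random sign drawn from $X$ with mean $\tau a(X)$. This increases $\E j_0$ by at most $\tau^2$. Let the decoder output $Z_k'$ if the sign equals $b$, and $Z_k$ otherwise. Its mean distortion is
\[
\tfrac12\E[d+d']-\tfrac\tau2\E[ab(d-d')].
\]
Since $\tau$ is arbitrary, we obtain
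\begin{equation}\label{eq:cut}
\sup_{a,b}\E\big[ab\,\big(\bar d_k(X,Y,Z_k)-\bar d_k(X,Y,Z_k')\big)\big]\to0.
\end{equation}

View $\bar d_k(X,Y,\cdot)$ as an integrable random element of the separable Banach space of continuous functions of $z$. Fix $\eta>0$. By martingale convergence, there is a function $\tilde d(x,y,z)$ that depends on $x$ only through a finite partition and satisfies $\E_P\max_z|\bar d_k-\tilde d|\le\eta$.

In \eqref{eq:cut}, take for $a$ the indicator of a cell. Take for $b$ the sign of $\tilde d(x,Y,Z_k)-\tilde d(x,Y,Z_k')$, with $x$ in that cell. Summing over the cells gives
\[
\limsup\E\big|\bar d_k(X,Y,Z_k)-\bar d_k(X,Y,Z_k')\big|\le4C\eta,
\]
where $C$ bounds the densities $dQ_X/dP_X$. So this difference tends to zero in $L^1$.

Let $\pi_t(x,y)$ be the supremum of the function in \eqref{eq:tie} over pairs with $|\bar d_k(x,y,z)-\bar d_k(x,y,z')|<t$. We have just shown that $\limsup\E|d-d'|\le C\,\E_P\pi_t$ for every $t>0$. By \eqref{eq:tie} and compactness, $\pi_t\downarrow0$ almost everywhere as $t\downarrow0$. Dominated convergence gives the claim.

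For the last assertion, take for $Z'$ a conditionally independent copy of $Z$ given $(U,Y)$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:V}}
The matrices $V(Q)$ of test channels are bounded, by \eqref{eq:beta} and (A2). So $\set V$ is nonempty and bounded. A diagonal argument shows that it is closed.

Consider a nearly optimal sequence, with densities $w=dQ_X/dP_X$. Choose $t\to0$ so slowly that $\set X_0=\{|w-1|\le t\}$ has $P_X$-probability tending to one. Define a Markov law $Q'$ with source marginal $P_X$ as follows. If $X\in\set X_0$, use the kernels of $Q$. Otherwise let $U$ be a new symbol $\mathsf e$, with reconstruction $z_\star$.

On $\{U\ne\mathsf e\}$, the density of $Q'$ with respect to $Q$ is $\ind{X\in\set X_0}/w\le1+o(1)$. Hence $Q'-Q\to0$ in total variation, and $\KL(Q'(\cdot|U\ne\mathsf e)\|Q)\to0$. The symbol $\mathsf e$ contributes at most $-P_X(\set X_0^c)\log P_X(\set X_0^c)$ to $\E_{Q'}\iota_{Q'}$. Thus
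\[
\E_{Q'}\iota_{Q'}\le\E_Q\big[\iota_Q\,\ind{X\in\set X_0}/w\big]+o(1)\le\E_Q\iota_Q+o(1).
\]
The last step uses the lower tail bound in \eqref{eq:llr} and the boundedness of $\E_Q\iota_Q$. The distortions remain square-UI, and their means change by $o(1)$. So $Q'$ is nearly optimal.

We have $V(Q)=\frac12\E[(j-j')(j-j')^T]$, where $j'$ is a conditionally independent copy of $j$ given $(U,X)$. This expression involves only $\beta_Q$ and the distortions, which are square-UI. By \eqref{eq:llr}, $\beta_{Q'}-\beta_Q\to0$ in probability. Hence $V(Q')-V(Q)\to0$.

Finally, append the decoder's seed to $U$. This changes $V$ by $o(1)$, by the last assertion of Lemma~\ref{lem:stab}. Then use conditional means in the quadratic coordinates. This changes $V$ by $o(1)$, by the first assertion. The result is an optimal sequence of test channels. \hfill$\square$

\section{Proof of Theorem~\ref{thm:excess}}\label{apx:excess}

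\subsection*{Achievability}
\textbf{Choice of test channels: }Fix $\theta>0$. Take disjoint cubes $\set C_1,\dots,\set C_m$ of side $\theta$ whose union contains $A$ with probability at least $1-\theta$, and whose boundaries are null for $A$. Choose $V_l\in\set V$ and $b_l$ such that
\[
\Phi_{V_l}(b_l)\ge\sup_{a\in\set C_l}\psi(r,a)-\theta,\qquad s(b_l+a)\le r+\kappa\theta\quad\text{for all }a\in\set C_l.
\]
For an inactive $k$, choose $b_{l,k}>0$ so large that $\E_Qj_k^2\le\theta b_{l,k}^2/m$ for all test channels.

By Lemma~\ref{lem:f}(b), going far enough along an optimal sequence gives test channels $Q_{l,n}$ with
\[
\E j\le J+\tfrac1n,\qquad \E\max_{\lambda\in\Lambda}\big|\lambda\cdot(\E[j|U,X]-f(X))\big|\le\tfrac1n,\qquad V(Q_{l,n})\to V_l.
\]

\textbf{Main block: }Let $n_1=n-\lceil t\sqrt n\rceil$, where the constant $t$ is chosen below. For each $l$, apply $Q_{l,n}$ independently to the first $n_1$ letters. Write $j^{(i)}$ for the value of $j$ at position $i$, and put
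\begin{gather*}
A_n=\frac1{\sqrt n}\sum_{i\le n_1}(f(X_i)-\E f),\qquad G_l=\frac1{\sqrt n}\sum_{i\le n_1}(\E[j|U_i,X_i]-\E j),\\
N_l=\frac1{\sqrt n}\sum_{i\le n_1}\big(j^{(i)}-\E[j|U_i,X_i]\big).
\end{gather*}
Then $\max_{\lambda\in\Lambda}|\lambda\cdot(G_l-A_n)|\to0$ in probability.

The summands of $A_n$ and $N_l$ are square-UI and uncorrelated. By the Lindeberg theorem, $A_n$ and the active part of $N_l$ converge jointly to $A$ and an independent $\set N(0,V_l)$ vector. We select the index $l$ with $A_n\in\set C_l$, or $l=1$ if there is none. Using Chebyshev's inequality for the inactive coordinates, we get
\begin{equation}\label{eq:good}
\liminf_n\sum_l\PP[A_n\in\set C_l,\ N_l\le b_l+\theta]\ge\Psi(r)-4\theta.
\end{equation}

\textbf{Correction block: }The variances of $G_{l,1}$ and $G_{l,2}$ are bounded independently of $n$ and $t$. Outside an event of probability $\theta$, all these variables therefore lie in a fixed bounded interval. In that case choose $v\in\theta\mathbb Z^2$ with
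\[
2\theta\le-v_k-G_{l,k}-b_{l,k}<3\theta,\qquad k=1,2.
\]
Otherwise put $v=0$. The label $(l,v)$ ranges over a finite set that does not depend on $n$ or $t$.

The directional derivative of $R_{WZ}$ in the direction $v$ is $s(0,-v_1,-v_2)$. We can thus fix $t$ so large that each possible $v$ has a test channel $Q_v$ with
\[
t(\E_{Q_v}j-J)\le\big(s(0,-v_1,-v_2)+\theta,\ v_1,\ v_2\big).
\]
Apply $Q_v$ to the last $n-n_1$ letters. By the weak law of large numbers,
\[
\frac1{\sqrt n}\Big(\sum_{i=1}^nj^{(i)}-nJ\Big)\le G_l+N_l+\big(s(0,-v_1,-v_2)+\theta,\ v_1,\ v_2\big)+o_P(1),
\]
where $o_P(1)$ tends to zero in probability.

Consider the events in \eqref{eq:good}, outside the exceptional event above. There, coordinates $1$ and $2$ of the right side are at most $-\theta+o_P(1)$. Coordinate $0$ is at most
\[
s(G_l+b_l+3\theta)+2\theta+o_P(1)\le r+6\kappa\theta+o_P(1).
\]

\textbf{Coding: }Let $\vec U$ consist of the label $(l,v)$ and the selected $U_1,\dots,U_n$. For each label, $P_{\vec U|\vec X}$ is bounded by the corresponding product kernel. Let $q(\cdot|\vec Y)$ draw the label uniformly, and then draw each $U_i$ from its conditional law given $Y_i$ under the corresponding test channel. Then
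\[
\log\frac{dP_{\vec U|\vec X}}{dq}\le\sum_ij_0^{(i)}+O(1).
\]
By \eqref{eq:llr}, $\log(dP_{\vec U|\vec Y}/dq)\ge-\log n$ with probability at least $1-1/n$. The difference of these two logarithms is $\iota(\vec U;\vec X)-\iota(\vec U;\vec Y)$.

Put $\gamma=nR+\sqrt n(r+7\kappa\theta)$. The event in Lemma~\ref{lem:pml} then has probability at least $\Psi(r)-5\theta-o(1)$. Taking $M_n=\lfloor e^{\gamma+\theta\sqrt n}\rfloor$ gives
\[
\liminf_n P_n^\star(r+8\kappa\theta)\ge\Psi(r)-5\theta.
\]
If this $M_n$ is zero, that event has probability at most $e^\gamma\le e^{-\theta\sqrt n}$ by \eqref{eq:llr}, and the bound is trivial. Letting $\theta\to0$ proves achievability.

\subsection*{Converse}
Fix codes with $\log M_n\le nR+r\sqrt n$. We will show that, for most $\vec x$, the success event is nearly contained in an event $\{N\le b(\vec x)\}$. Here $N$ is a normalized sum of independent vectors, and $b(\vec x)$ nearly obeys the constraint in \eqref{eq:Psi}.

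Throughout, $I$ is an independent uniform index in $\{1,\dots,n\}$. The Hellinger distance, defined by $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, satisfies
\begin{equation}\label{eq:hel}
H^2(\mu,\nu)\le\KL(\mu\|\nu),\qquad|\E_\mu g-\E_\nu g|\le H(\mu,\nu)\sqrt{2\E_\mu g^2+2\E_\nu g^2}.
\end{equation}

\textbf{Step 1: Clipping the decoder. }For a quadratic $d_k$, put $\sigma_i^2=\E[|T_{k,i}|^2|M,\vec Y]$. Replace $Z_{k,i}$ by zero at the positions where $|Z_{k,i}|>C\sigma_i$. Let $\|\cdot\|$ be the Euclidean norm over these positions. By Markov's inequality given $(M,\vec Y)$, we have $\|\vec T_k\|\le\frac12\|\vec Z_k\|$ except with probability $4/C^2$. In that case the replacement does not increase the total distortion.

The success probability thus falls by at most $8/C^2$, and $C$ is arbitrary. We may therefore assume that $|Z_{k,i}|\le C\sigma_i$. By Jensen's inequality, $|Z_{k,I}|^2$ is then square-UI.

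Let $L_{1,i}$ and $L_{2,i}$ be the two distortions of the code at position $i$. Both $L_{1,I}$ and $L_{2,I}$ are now square-UI. Passing to a subsequence, we may assume that $\PP[\set E]$ converges to its upper limit and that this limit is positive. On $\set E$, define
\[
L_{0,i}=\log\frac{d\PP_{X_i|M,X_1,\dots,X_{i-1},\vec Y,\set E}}{dP_{X|Y=Y_i}}(X_i).
\]
The vector $L_i=(L_{k,i})_{k\in\set K}$ is a function of $(\vec X,\vec\omega)$.

\textbf{Step 2: Three coupled copies. }Let $\set B_1,\set B_2$ be independent random sets, each containing every position independently with probability $\rho$. Put $\vec\omega^0=\vec\omega$. For $l=1,2$, obtain $\vec\omega^l$ from $\vec\omega^0$ by redrawing each position $i\in\set B_l$ from $W(\cdot|X_i)$. A superscript $l$ on $\set E$, $L$ or $Y$ refers to copy $l$.

Let $\set B=\set B_1\cup\set B_2$, which has density $\delta=1-(1-\rho)^2$. The coupling has three properties, which are symmetric in the copies.
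\begin{itemize}
\item The copies agree outside $\set B$.
\item Given $(\set B,\vec X)$, the triples $\bar\omega_i=(\omega_i^0,\omega_i^1,\omega_i^2)$ are independent. The law of $\bar\omega_i$ depends only on $X_i$ and on whether $i\in\set B$.
\item Each $(\vec X,\vec\omega^l)$ has the original law and is independent of $\set B$.
\end{itemize}

Let $\set F\subseteq\set E^0$ be events with $\PP[\set F]\ge c>0$ for all $n$. Write $\tP$ and $\tE$ for probability and expectation given $\set F$. Call copy $l$ \emph{successful} if $\set F\subseteq\set E^l$ for all $n$. For functions $e_i$ of a single pair $(\vec X,\vec\omega^l)$, the third property and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:sample}
\tE\Big|\sum_i(\ind{i\in\set B}-\delta)e_i\Big|\le\Big(\frac1c\sum_i\E e_i^2\Big)^{1/2}.
\end{equation}

\textbf{Step 3: A single-letter law. }Let $\prec$ be the order that lists $\set B$ first and its complement next, each in increasing order. Put
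\[
U_i=(\set B,M,X_{\prec i},Y^0_{\succ i}).
\]
Let $Z_i^l$ be the output of the decoder at position $i$, run on $(M,\vec Y^0)$ if $i\in\set B$ and on $(M,\vec Y^l)$ otherwise. In both cases, $Z_i^l$ is a function of $(U_i,Y_i^0,\bar\omega_{\prec i})$.

Let $\tQ$ be the law under $\tP$ of
\[
U=(I,U_I),\quad X=X_I,\quad\omega=\omega_I^0,\quad \bar Z=(Z^0,Z^1,Z^2)=(Z_I^0,Z_I^1,Z_I^2).
\]
Put $Q'=\tQ_{UX}W\tQ_{\bar Z|UY}$. Obtain $\hQ$ from $Q'$ by replacing all reconstructions by $z_\star$ whenever $d\tQ_{UY}/dQ'_{UY}<1/2$. Below, $d_k(Z^l)$ is the $k$th distortion of $Z^l$.

Using the reconstruction $Z^0$ and the active coordinates, define
\[
\varphi=\E_{\hQ}[j|U,X,\omega],\qquad\varphi^\circ=\varphi-\E_{\hQ}[j|U,X].
\]
We regard these as fixed functions of $(U,X,\omega)$, also under $\tQ$.

\begin{lemma}\label{lem:core}
For each successful copy $l$, the following hold.
\begin{itemize}
\item[(a)] The laws $\hQ$ with reconstruction $Z^l$ are nearly optimal, and $\varphi^\circ$ is square-UI under both $\tQ$ and $\hQ$.
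\item[(b)] For the rate, and for every active $k\ge1$,
\begin{align}
\E_{\hQ}j_0&\le R+r/\sqrt n-\tE\varphi_0^\circ+O(1/n),\label{eq:rate}\\
\E_{\hQ}d_k(Z^l)&=\tE d_k(Z^l)-\tE\varphi_k^\circ+o(1/\sqrt n).\label{eq:dist}
\end{align}
\item[(c)] $L_I^0-\varphi\to0$ and $(L_I^l-\varphi)\ind{I\notin\set B}\to0$ in $\tP$-probability.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The two laws are close.} Condition on the value of $\set B$. Let $K_i$ be the conditional relative entropy of the $\tP$-law of $\bar\omega_{\preceq i}$ given $(U_i,X_i)$, with respect to its original product law given $X_{\preceq i}$. Define $K_i'$ in the same way for $\bar\omega_i$ alone. If $i^-$ is the predecessor of $i$, then $(U_i,Y_i^0)$ and $(U_{i^-},X_{i^-})$ carry the same information. The chain rule gives
\[
K_i=K_{i^-}+K_i'+I_{\tP}(\bar\omega_{\prec i};X_i,\bar\omega_i|U_i,Y_i^0),
\]
with $K_{i^-}=0$ at the first position. The last $K_i$, averaged over $\set B$, is at most $\KL(\tP\|\PP)\le\log(1/c)$. After averaging over $\set B$, we therefore have
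\begin{equation}\label{eq:tele}
\sum_i\big[K_i'+I_{\tP}(\bar\omega_{\prec i};X_i,\bar\omega_i|U_i,Y_i^0)\big]\le\log(1/c).
\end{equation}
Data processing gives $\KL(\tQ\|Q')\le\frac1n\log\frac1c$. The set on which $Q'$ was modified has $Q'$-probability at most $(1-2^{-1/2})^{-2}H^2(\tQ,Q')$. Hence
\begin{equation}\label{eq:close}
H^2(\tQ,\hQ)=O(1/n).
\end{equation}
Also $\hQ_X=\tQ_X\le P_X/c$ and $\KL(\tQ_X\|P_X)\le\frac1n\log\frac1c$.

\emph{Integrability.} The distortions are square-UI under $\tQ$, by Step 1 and $\tP\le\PP/c$. They are also square-UI under $\hQ$. Indeed, $\hQ_{X\omega}\le P_{X\omega}/c$, and $\hQ_{\bar Z}$ is at most $2\tQ_{\bar Z}$ plus a point mass.

For $k\ge1$, it follows that $\varphi_k$ is square-UI under $\hQ$. It is bounded by the envelope in the compact case, and by $2|T_k|^2+2\tE[|Z^0_k|^2|U,Y]$ in the quadratic case. So it is square-UI under $\tQ$ as well.

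Under $\PP$, the law of $\omega$ given $(U,X)$ is $W$. On $(U,X,\omega)$, the density $d\tQ/d\hQ$ is thus at most $1/\PP[\set F|U,X]$, whose $\tQ$-mean is at most $1/c$. By Cauchy-Schwarz, every event of $(U,X,\omega)$ satisfies $\tQ[\cdot]^2\le\hQ[\cdot]/c$. With \eqref{eq:beta}, this makes $\beta_{\hQ}$ square-UI under both laws. The two laws agree on $(U,X)$, so the claim on $\varphi^\circ$ follows.

\emph{Rate.} Put
\[
\tilde a_i=\log\frac{d\tP_{X_i|\set B,M,X_{\prec i},\vec Y^0}}{dP_{X|Y=Y_i^0}}(X_i).
\]
The chain rule gives
\[
n\tE\tilde a_I=I_{\tP}(\vec X;M|\set B,\vec Y^0)+\tE\,\KL\big(\tP_{\vec X|\set B,\vec Y^0}\big\|P_{X|Y}^n\big)\le\log M_n+\log(1/c).
\]
The means of $\tilde a_I-\iota_{\tQ}$ and $\iota_{\tQ}-\iota_{\hQ}$ are conditional relative entropies. By \eqref{eq:tele},
\begin{equation}\label{eq:iotas}
0\le\tE[\tilde a_I-\iota_{\tQ}]=O(1/n),\qquad0\le\tE[\iota_{\tQ}-\iota_{\hQ}]=O(1/n).
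\end{equation}
In particular, $\alpha_{\hQ}=\iota_{\hQ}+\beta_{\hQ}$ is integrable. Since $\tQ_{UX}=\hQ_{UX}$, we have $\tE\iota_{\hQ}=\E_{\hQ}j_0+\tE\varphi_0^\circ$. This proves \eqref{eq:rate}. By \eqref{eq:hel} and \eqref{eq:close}, $\tE\varphi_0^\circ=O(n^{-1/2})$.

\emph{Distortions.} For $k=1,2$, \eqref{eq:sample} gives
\[
n\tE d_k(Z^l)=\tE\Big[\sum_{i\in\set B}L^0_{k,i}+\sum_{i\notin\set B}L^l_{k,i}\Big]\le nD_k+O(\sqrt n).
\]
By \eqref{eq:hel}, the same bound holds under $\hQ$. This completes (a).

For active $k\ge1$, Lemma~\ref{lem:stab} now gives $d_k(Z^l)-\varphi_k\to0$ in $L^2(\hQ)$. By \eqref{eq:close} and uniform integrability, this also holds in $L^2(\tQ)$. Applying \eqref{eq:hel} to this difference proves \eqref{eq:dist}. We have also proved (c) in the coordinates $k\ge1$.

\emph{Coordinate $0$ of (c).} First take $\set F=\set E^0$, and write $a_i$ for $\tilde a_i$ in this case. The set $\set B$ is then still independent of $(\vec X,\vec\omega^0)$. The chain rule in the two orders gives $\sum_ia_i=\sum_iL^0_{0,i}$, so that
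\begin{equation}\label{eq:orders}
\tE\big[(L^0_{0,I}-a_I)\ind{I\in\set B}\big]=\tE\big[(a_I-L^0_{0,I})\ind{I\notin\set B}\big].
\end{equation}
The $\prec$-past of $i$ is contained in $\{1,\dots,i-1\}$ if $i\in\set B$, and contains that set otherwise. Each side of \eqref{eq:orders} is therefore a conditional relative entropy.

By independence, $\tE[L^0_{0,I}\ind{I\in\set B}]\le\delta R+o(1)$. On the other hand, the event $\{I\in\set B\}$ is determined by $U$, so
\[
\tE[a_I|I\in\set B]\ge\tE[\iota_{\hQ}|I\in\set B]=\E_{\hQ}[\iota_{\hQ}|I\in\set B]+o(1)\ge R-o(1).
\]
The equality is \eqref{eq:hel} applied to $\beta_{\hQ}\ind{I\in\set B}$. The last inequality is Lemma~\ref{lem:f}(a) for the Markov law $\hQ(\cdot|I\in\set B)$. By independence, that law has source marginal $\tQ_X$ and mean distortions at most $D_k+o(1)$. Both sides of \eqref{eq:orders} thus tend to zero. By \eqref{eq:llr}, $a_I-L^0_{0,I}\to0$ in probability given $\set E^0$.

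Now let $\set F$ be general. The last convergence also holds under $\tP\le\PP[\cdot|\set E^0]/c$. By the chain rule, $\tE[\tilde a_I-a_I]$ is a conditional relative entropy of size at most $\frac1n\log\frac1c$. With \eqref{eq:iotas} and \eqref{eq:llr}, this shows that
\[
L^0_{0,I},\quad a_I,\quad\tilde a_I,\quad\iota_{\tQ},\quad\iota_{\hQ}=\varphi_0
\]
differ from each other by $o_P(1)$ under $\tP$.

Finally, repeat the construction with copies $0$ and $l$ exchanged. On $\{I\notin\set B\}$, this leaves $(U,X,Y)$ unchanged, and hence also $\iota_{\tQ}$. So $L^l_{0,I}-\varphi_0\to0$ in probability on that event.
\end{proof}

We need one more comparison. Let $\tilde\nu$ be the $\tP$-law of $(I,\set B,\vec X,\omega^0_{\succ I},\omega^0_I)$. Let $\hat\nu$ be the law obtained by redrawing the last entry from $W(\cdot|X_I)$. The chain rule in decreasing order gives
\begin{equation}\label{eq:nu}
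\KL(\tilde\nu\|\hat\nu)\le\tfrac1n\log\tfrac1c.
\end{equation}
Under these two laws, $(U,X,\omega)$ is distributed as under $\tQ$ and $\hQ$, respectively.

\textbf{Step 4: Linearization. }Fix $\eta>0$. Put $p(\vec x)=\PP[\set E|\vec X=\vec x]$ and $\set G=\{p(\vec X)\ge2\eta\}$. If $\liminf\PP[\set G]=0$, then $\lim\PP[\set E]\le2\eta$, and \eqref{eq:final} below holds. So we assume that $\PP[\set G]$ is bounded away from zero.

\begin{lemma}\label{lem:lin}
Along a subsequence, there are vectors $h_i=h_i(\vec X,\omega_i)$, vanishing outside $\set G$, such that $h_I$ is square-UI under $\PP$ and $(L_I-h_I)\ind{\set E\cap\set G}\to0$ in probability.
\end{lemma}
\begin{proof}
Take $\rho=1/2$. Let $m_{k,i}$ be the lower median of $L_{k,i}$ given $(\vec X,\omega_i)$ and $\set E$. For $t>0$, put
\[
q_i=\PP[\set E,\ L_{k,i}>m_{k,i}+t\,|\,\vec X,\omega_i].
\]
The event $\set E\cap\{L_{k,i}\le m_{k,i}\}$ has conditional probability at least $q_i$. Condition also on $i\notin\set B$, and apply Lemma~\ref{lem:rh} to the other positions. This gives
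\[
\tfrac14\E q_I^8\le\PP\big[\set E^0\cap\set E^1,\ I\notin\set B,\ L^0_{k,I}-L^1_{k,I}>t\big].
\]
The same lemma gives $\PP[\set E^0\cap\set E^1]\ge(2\eta)^8\PP[\set G]$. We may thus apply Lemma~\ref{lem:core}(c) with $\set F=\set E^0\cap\set E^1$, and the right side tends to zero. The lower tail is treated in the same way. Hence $(L_I-m_I)\ind{\set E}\to0$ in probability.

Next take $\set F=\set E^0$. By Lemma~\ref{lem:core}(c) and \eqref{eq:nu}, $m_I-\varphi\to0$ in $\hat\nu$-probability. For any $\lambda\in\Lambda$, Lemma~\ref{lem:f}(b) gives
\[
\varphi_0=\varphi_0^\circ+\lambda\cdot f(X)-\sum_{k\ge1}\lambda_k\E_{\hQ}[j_k|U,X]+o_P(1).
\]
So under $\hat\nu$, $m_I$ is within $o_P(1)$ of a sequence bounded in $L^2$.

The $\hat\nu$-law of $(I,\vec X,\omega_I)$ has density $p(\vec X)/\PP[\set E]$ with respect to its $\PP$-law. This density is at least $2\eta$ on $\set G$. Under $\PP$, a subsequence of $m_I\ind{\set G}$ therefore converges in law to a limit with a finite second moment.

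Put $h_i=m_i\ind{\set G}\ind{|m_i|\le t_n}$. Let $t_n\to\infty$ so slowly that $\E|h_I|^2$ converges to the second moment of the limit. Then $h_I$ is square-UI, and $\PP[h_I\ne m_I\ind{\set G}]\to0$.
\end{proof}

We work along this subsequence. The functions $h_i$ are now fixed, and $\rho$ is again arbitrary. Define
\[
\xi_i=h_i-\E[h_i|\vec X],\quad N=\frac1{\sqrt n}\sum_i\xi_i,\quad V_n=\Cov(N|\vec X),\quad A_n=\frac1{\sqrt n}\sum_{i=1}^n(f(X_i)-\E f).
\]
The means $\E\operatorname{tr}V_n$ are bounded, so $V_n$ is tight. We write $N^l$ for the value of $N$ on copy $l$.

We claim that for all events $\set F\subseteq\set E^0\cap\set G$ with probability bounded away from zero,
\begin{equation}\label{eq:shift}
\sqrt n\,\tE\varphi^\circ=\tE N^0+o(1),\qquad V(\hQ)=\tE V_n+o(1).
\end{equation}
By Lemmas~\ref{lem:core}(c) and~\ref{lem:lin} and by \eqref{eq:nu}, $h_I-\varphi\to0$ in probability under $\tilde\nu$ and $\hat\nu$. The vector $\xi_I-\varphi^\circ$ is square-UI under both laws. Under $\hat\nu$, it is centered given all entries except $\omega_I^0$.

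Draw that entry twice, independently. The two values of $\xi_I-\varphi^\circ$ differ by the same amount as the two values of $h_I-\varphi$. This difference tends to zero in probability, hence in $L^2$. It follows that $\xi_I-\varphi^\circ\to0$ in $L^2(\hat\nu)$, and then also in $L^2(\tilde\nu)$.

Now \eqref{eq:hel} and \eqref{eq:nu} give the first part of \eqref{eq:shift}. For the second part, Lemma~\ref{lem:stab} gives
\[
V(\hQ)=\E_{\hat\nu}[\varphi^\circ\varphi^{\circ T}]+o(1)=\E_{\hat\nu}[\xi_I\xi_I^T]+o(1)=\tE V_n+o(1).
\]

\textbf{Step 5: The covariance. }We claim that
\begin{equation}\label{eq:cov}
\operatorname{dist}(V_n,\set V)\,\ind{\set G}\to0\quad\text{in probability.}
\end{equation}
Suppose not. By tightness, there is a closed ball $\set O$ disjoint from $\set V$ such that $\PP[\set G,V_n\in\set O]$ is bounded away from zero along a subsequence. The probability of $\set F=\set E^0\cap\set G\cap\{V_n\in\set O\}$ is then also bounded away from zero. By convexity, $\tE V_n\in\set O$. By \eqref{eq:shift}, $V(\hQ)$ has a limit point in $\set O$. This contradicts Lemmas~\ref{lem:V} and~\ref{lem:core}(a).

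\textbf{Step 6: The margins. }On $\set G$, define for $k\in\set K$
\[
b_k=b_k(\vec X)=\sup\{t:\PP[\set E,\ N_k\ge t\,|\vec X]\ge\eta\}.
\]
Then
\begin{equation}\label{eq:quant}
\PP[\set E,\ N_k>b_k|\vec X]\le\eta\le\PP[\set E,\ N_k\ge b_k|\vec X].
\end{equation}
Since $p\ge2\eta$, both $\{N_k\ge b_k\}$ and $\{N_k\le b_k\}$ have conditional probability at least $\eta$. Chebyshev's inequality gives $b_k^2\le\operatorname{tr}V_n/\eta$. We claim that
\begin{equation}\label{eq:budget}
\PP[\set G,\ s(b+A_n)>r+\theta]\to0\quad\text{for every }\theta>0.
\end{equation}
By tightness and the compactness of $\Lambda$, it suffices to prove this with $s(b+A_n)$ replaced by $\lambda\cdot(b+A_n)$, for each $\lambda\in\Lambda$.

Suppose that this fails for some $\lambda$ and $\theta$. Along a subsequence, there are then a constant $K$ and events $\set H\subseteq\set G$ of $\vec X$, with probability bounded away from zero, on which
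\[
\lambda\cdot(b+A_n)>r+\theta,\qquad\operatorname{tr}V_n\le\eta K^2/2.
\]
In particular, $|b_k|\le K$ on $\set H$. The constant $K$ does not depend on $\rho$. Define
\[
\set A_0=\set E^0\cap\{N_0^0\ge b_0,\ |N^0|\le K\},\qquad\set A_k=\set E^k\cap\{N_k^k\ge b_k\},\quad k=1,2,
\]
with $\set A_k=\set E^k$ if $k$ is inactive. On $\set H$, each of these events has conditional probability at least $\eta/2$ given $\vec X$.

Put $\set F=\set H\cap\set A_0\cap\set A_1\cap\set A_2$ and $t=\frac12(\eta/8)^{4/\rho}$. Fix $\vec X$ in $\set H$. By Lemma~\ref{lem:rh}, the values of $\vec\omega^0$ with $\PP[\set A_k|\vec X,\vec\omega^0]<t$ have conditional probability less than $\eta/8$, for $k=1,2$. Copies $1$ and $2$ are independent given $(\vec X,\vec\omega^0)$. Hence $\PP[\set F]\ge\PP[\set H]\,\eta t^2/4$, which is bounded away from zero for fixed $\rho$.

All three copies are successful for this $\set F$. Under $\hQ$, use the hybrid reconstruction that takes its first coordinate from $Z^1$ and its second from $Z^2$. Lemma~\ref{lem:f}(a) gives
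\begin{equation}\label{eq:low}
\sqrt n\,\lambda\cdot(\E_{\hQ}j-J)\ge\tE[\lambda\cdot A_n].
\end{equation}
For the rate, \eqref{eq:rate} and \eqref{eq:shift} give
\begin{equation}\label{eq:up0}
\sqrt n(\E_{\hQ}j_0-R)\le r-\tE b_0+o(1).
\end{equation}

For an active $k\ge1$, put
\[
e_i^l=\big(L^l_{k,i}-h_{k,i}(\vec X,\omega_i^l)\big)\ind{\set E^l\cap\set G},\qquad\bar h=\sum_i\E[h_{k,i}|\vec X].
\]
By Lemma~\ref{lem:lin} and uniform integrability, $\sum_i\E(e_i^l)^2=o(n)$. On $\set F$, we have
\[
\bar h+\sum_ie_i^l=\sum_iL^l_{k,i}-\sqrt nN_k^l\le nD_k-\sqrt nN_k^l.
\]
We now obtain
\begin{align}
n\E_{\hQ}j_k&=\tE\Big[\sum_{i\in\set B}L^0_{k,i}+\sum_{i\notin\set B}L^k_{k,i}-\sqrt nN_k^0\Big]+o(\sqrt n)\label{eq:u1}\\
&=\tE\Big[\bar h+\sum_{i\in\set B}e_i^0+\sum_{i\notin\set B}e_i^k\Big]+o(\sqrt n)\label{eq:u2}\\
&=\tE\Big[\bar h+\delta\sum_ie_i^0+(1-\delta)\sum_ie_i^k\Big]+o(\sqrt n)\label{eq:u3}\\
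&\le nD_k-\sqrt n\,\tE[\delta N_k^0+(1-\delta)N_k^k]+o(\sqrt n)\notag\\
&\le nD_k-\sqrt n\,\tE b_k+2\delta K\sqrt n+o(\sqrt n).\label{eq:upk}
\end{align}
Here \eqref{eq:u1} follows from \eqref{eq:dist} and \eqref{eq:shift}. Equality \eqref{eq:u2} holds because the copies agree outside $\set B$, and \eqref{eq:u3} follows from \eqref{eq:sample}. The last line uses the definition of $\set F$.

Combining \eqref{eq:low}, \eqref{eq:up0} and \eqref{eq:upk} gives
\[
r+\theta\le\tE[\lambda\cdot(b+A_n)]\le r+2\delta K(\lambda_1+\lambda_2)+o(1).
\]
This is a contradiction if $\rho$ is fixed small enough. So \eqref{eq:budget} holds.

\textbf{Step 7: Gaussian approximation. }By \eqref{eq:quant}, we have on $\set G$
\[
p(\vec X)\le\PP[N\le b\,|\vec X]+3\eta.
\]
Given $\vec X$, the $\xi_i$ are independent and centered. Since $\xi_I$ is square-UI, their conditional Lindeberg sums tend to zero in mean. Since $V_n$ is tight, the Prokhorov distance between the conditional law of $N$ and $\set N(0,V_n)$ tends to zero in probability.

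Now use \eqref{eq:cov} and \eqref{eq:budget}. On $\set G$, outside an event of vanishing probability, there is $V\in\set V$ with
\[
p(\vec X)\le\Phi_V(b+\eta)+4\eta\le\psi(r+2\kappa\eta,A_n)+4\eta.
\]
Outside $\set G$, we have $p<2\eta$. By the central limit theorem, $A_n$ and $A$ can be coupled so that $A_n-A\to0$ in probability. Moreover, $\psi(r,a')\le\psi(r+\kappa\eta,a)$ for all $r$ when $|a-a'|\le\eta$. Therefore
\begin{equation}\label{eq:final}
\lim_n\PP[\set E]\le\Psi(r+3\kappa\eta)+4\eta.
\end{equation}
Since $\Psi$ is non-decreasing, letting $\eta\to0$ proves the converse. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:strict}}\label{apx:main}

\subsection*{Proof of Theorem~\ref{thm:main}}
Since $\set V$ is bounded, $\Psi(r)\to1$ as $r\to\infty$. Any pair $(V,b)$ allowed in \eqref{eq:Psi} satisfies $\Phi_V(b)\le\PP[\lambda\cdot N\le r-\lambda\cdot a]$, where $N\sim\set N(0,V)$ and $\lambda\in\Lambda$. Hence $\Psi(r)\to0$ as $r\to-\infty$, and $r^\star(\varepsilon)$ is finite.

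We show that $\Psi$ has no flat piece at a level in $(0,1)$. Let $\sigma^2>0$ bound the eigenvalues of $\Cov f(X)$ and of all $V\in\set V$, and let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality~\cite{borell} applies to each of the corresponding Gaussian laws. It states that the $t$-neighborhood of a Borel set of measure $u\in(0,1)$ has measure at least $\Phi(\Phi^{-1}(u)+t/\sigma)$.

Suppose that $\Psi(r+\kappa t)=\Psi(r)$ for some $t>0$. Replacing $b$ by $b+t$ in \eqref{eq:Psi} shows that $\psi(r+\kappa t,a)>\psi(r,a)$ whenever $0<\psi(r,a)<1$. So $\psi(r,A)\in\{0,1\}$ almost surely. Also, $\psi(r+\kappa t,\cdot)=1$ on the $t$-neighborhood of $\{a:\psi(r,a)=1\}$. Isoperimetry for $A$ now forces $\Psi(r)\in\{0,1\}$.

It follows that $\Psi(r)>1-\varepsilon$ for $r>r^\star(\varepsilon)$, and $\Psi(r)<1-\varepsilon$ for $r<r^\star(\varepsilon)$. By Theorem~\ref{thm:excess}, the same strict inequalities hold for $P_n^\star(r)$ when $n$ is large. This proves \eqref{eq:main}. \hfill$\square$

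\subsection*{Proof of Corollary~\ref{cor:strict}}
By Lemma~\ref{lem:f}(b), $\E_Q[\lambda\cdot j|U,X]=\lambda\cdot f(X)$. In particular, $j\in L^2$. Put $V=V(Q)$, and let $G$ be a centered Gaussian vector with the covariance of $\E_Q[j|U,X]$. Then $\lambda\cdot G$ has the law of $\lambda\cdot A$, and $\Cov j=V+\Cov G$. With $\chi(t)=\sup\{\Phi_V(b):\lambda\cdot b=t\}$, we get
\begin{equation}\label{eq:compare}
\Phi_{\Cov j}(b)=\E\Phi_V(b-G)\le\E\chi(\lambda\cdot b-\lambda\cdot G)\le\Psi(\lambda\cdot b).
\end{equation}
Thus $r^\star\le r_0$.

Now assume the two rank conditions. The feasible set defining $r_0$ is closed and bounded below in each coordinate. Since $\lambda$ is strictly positive, the infimum is attained at some $b$.

Given $\lambda\cdot G$, the vector $b-G$ has a density on an affine subspace of positive dimension, whose directions are orthogonal to $\lambda$. On this subspace, $\Phi_V$ is real analytic and positive. It is not constant, because every nonzero direction orthogonal to $\lambda$ has a negative coordinate. Its level sets are therefore null, and the first inequality in \eqref{eq:compare} is strict.

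Since $V$ is nonsingular, $\chi$ is continuous. Hence $\Psi(r)\ge\E\chi(r-\lambda\cdot G)>1-\varepsilon$ for some $r<r_0$. \hfill$\square$

\end{document}
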